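\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\allowdisplaybreaks

\title{Differentially Private $k$-Center: An Approximation Scheme with Near-Optimal Loss, and an Exponential Barrier in the Local Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euclidean $k$-center problem asks for $k$ balls of least common radius that cover $n$ points in $\R^d$. A differentially private (DP) algorithm has to leave some points uncovered. We study how many, when the radius must be within a factor $1+\gamma$ of optimal and lies in a known range. In the curator model we give an algorithm, polynomial-time for fixed $k$ and $\gamma$, that loses $\tilde O(\frac k\epsilon\min\{\sqrt{d/\gamma},d\})$ points, even when a prescribed number of outliers is allowed. For small $\gamma$ and $\delta$ and at least logarithmic dimension, we prove that this is optimal up to logarithmic factors. In the local model, without outliers and for each fixed $k$, we give a $\rho$-zCDP protocol that loses $2^{O(1/\gamma)}\cdot\tilde O(\sqrt{nd/\rho})$ points. The exponential factor is necessary as soon as there are two balls: for fixed $k\geq2$ and small $\gamma$, every interactive $\rho$-zCDP protocol loses $2^{\Omega(1/\gamma)}\sqrt{n/\rho}$ points once $d$ and $\ln(n\rho)$ exceed $1/\gamma$. These results answer two questions of Mahpud and Sheffet, and show that their polynomial local-model bound for one ball does not extend to two.
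\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

In the $k$-center problem we are given a dataset $P$ of $n$ points in $\R^d$, and we seek $k$ balls of the smallest common radius $r_{opt}$ that cover it. In the version with outliers, $z$ points may be ignored. The case $k=1$, $z=0$ is the Minimum Enclosing Ball (MEB) problem, and $k=1$ with general $z$ is the $1$-cluster problem. When $k$ is part of the input there is no PTAS even in the plane unless P$=$NP~\cite{FG88}, and in high dimension the exact problem is NP-hard for $k=2$~\cite{Meg90}. For fixed $k$, coresets give a PTAS in every dimension~\cite{BHI02}.

One point can move an optimal ball arbitrarily far. An algorithm that satisfies differential privacy~\cite{DMNS06} is therefore allowed to miss some additional points, whose number we call its \emph{loss}. For one ball the loss has been studied at length. Nissim, Stemmer and Vadhan~\cite{NSV16} approximate the $1$-cluster radius within $O(\sqrt{\log n})$, and Nissim and Stemmer~\cite{NS18} within a constant. Ghazi, Kumar and Manurangsi~\cite{GKM20} reach $1+\gamma$ with loss $\tilde O(\sqrt d/(\gamma^3\epsilon))$. For the MEB problem, Mahpud and Sheffet~\cite{MS22} obtain loss $\tilde O(\sqrt d/(\gamma\epsilon))$ in linear time, and $\tilde O(\sqrt{nd}/(\gamma\epsilon))$ in the local model. Peter, Tsfadia and Ullman~\cite{PTU24} show that a constant approximation requires $\tilde\Omega(\sqrt d)$ points. For the related problems of linear and conic feasibility, recent polynomial-time solvers violate $\tilde O(d^{3/2}/\epsilon)$ constraints, with logarithmic dependence on the accuracy~\cite{CZ26,ENNV26}.

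Less is known for several balls, where the problem is not convex. Private set-cover methods open more than $k$ centers~\cite{LNV23}. Private $k$-means and $k$-median algorithms~\cite{GKM20,CGKM21} control an average distance, which does not bound the covering radius. Mahpud and Sheffet ask whether $k$-center has a private PTAS, at least in low dimension. They also ask whether the loss of a private PTAS must grow polynomially in $1/\gamma$.

\paragraph{Our Contribution and Organization.} We answer both questions. All our results assume public bounds on the norm of the points and on the smallest radius of interest, and $\tilde O$ hides logarithms of their ratio. The lower bounds need this ratio to be at least $10k$.

\begin{itemize}
\item \emph{Curator model.} For every $k,z,d$ and $\gamma$, a $(1+\gamma)$-approximation is possible with loss
\[
\tilde O\Big(\frac k\epsilon\,\min\big\{\sqrt{d/\gamma},\ d\big\}\Big),
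\]
in polynomial time for fixed $k$ and $\gamma$ (Theorem~\ref{thm:main}). For the $1$-cluster problem this replaces the $\gamma^{-3}$ of~\cite{GKM20} by $\gamma^{-1/2}$. The bound is optimal in $k,d,\gamma$ and $\epsilon$ simultaneously, up to logarithms, provided $\gamma$ is below a constant, $\delta\le\epsilon/\sqrt d$, and $d$ is at least logarithmic in $k/\epsilon$ (Theorem~\ref{thm:lower}). In that range, $k$ balls with outliers cost about $k$ times as much as one ball without them.

\item \emph{Local model.} For $z=0$ we give a $\rho$-zCDP protocol with loss $2^{O(k^2\log(2k)/\gamma)}\cdot\tilde O(\sqrt{nd/\rho})$ (Theorem~\ref{thm:local}). Conversely, fix $k\ge2$ and let $M=\min\{d,1/\gamma,\ln(n\rho)\}$ be large enough. Then every $\rho$-zCDP protocol has loss $2^{\Omega(M)}\sqrt{n/\rho}$, however much interaction and time it uses (Theorem~\ref{thm:locallower}). In particular, no protocol for $2$-center has loss $\sqrt{n/\rho}\cdot\poly(d,1/\gamma,\log n)$, which is the guarantee of~\cite{MS22} for one ball.
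\end{itemize}

The local protocol also yields a curator-model algorithm for $z=0$ whose expected running time is linear in $n$, with loss $\poly(k/\gamma)\cdot\tilde O(\sqrt d/\epsilon)$ (Corollary~\ref{cor:linear}).

Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:sieve} develops the non-private step behind our main algorithm. Sections~\ref{sec:curator} and~\ref{sec:local} treat the curator and local models, and Section~\ref{sec:discussion} lists open problems.

\paragraph{Comparison with the Projection and ERM Baselines.} Two standard tools come close to our main bound. The first is to project at random and choose a clustering with the exponential mechanism, in the spirit of~\cite{GKM20,NUZ20}. Preserving radii within $1+\gamma$ takes about $\gamma^{-2}$ dimensions, so this choice alone loses about $k/\gamma^2$ points. The second is private minimization of a hinge loss~\cite{BST14} over shrinking domains, in the spirit of~\cite{FKT20}. It loses only about $k\sqrt{d/\gamma}$ points, but it needs to be told which points each ball should cover.

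We alternate between the two, halving the excess of the squared radius in each phase. The centers then move only a short distance per phase, so the selection ranges over $\exp(\tilde O(k/\gamma))$ candidates. Each candidate is scored by the best \emph{final} solution that it still permits, which keeps a coarse phase from committing to a bad clustering.

The main difficulty is that private selection errs on about $k/\gamma$ points. Each of them can have a hinge loss $\gamma^{-1/2}$ times that of a barely uncovered point. Passing them to the convex solver costs $k\gamma^{-3/2}$, which exceeds our target whenever $d\ll\gamma^{-2}$. We therefore clip the hinge loss and then raise the clipping level by repeated doubling, with one more selection at each level. At level $s$ the score has sensitivity $O(s)$. However, points with loss above $s$ can be recognized from a description that is $s^2$ times shorter. The cost of level $s$ is thus about $k/(\gamma s)$, and these costs sum to $\tilde O(k/\gamma)$.

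\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $B(\theta,r)$ for a closed ball. The input $P=(x_1,\dots,x_n)$ lies in $B(0,R_{\max})$, and points are counted with multiplicity. The numbers $R_{\max}$ and $r_{\min}$ are public, and $\Lambda=R_{\max}/r_{\min}\ge2$. Let $r_{opt}$ be the least radius at which $k$ balls cover all but $z$ points. A \emph{$(1+\gamma)$-solution with loss $\tau$} consists of $k$ balls of common radius at most $(1+\gamma)\max\{r_{opt},r_{\min}\}$ that cover all but $z+\tau$ points.

Throughout, $n\geq\max\{k,2\}$, $\gamma,\beta\le1/3$ and $\epsilon,\rho\le1$. The notation $\tilde O$ hides powers of $\log(nd\Lambda/(\gamma\beta))$, and of $\log(1/\delta)$ where relevant. Running times count operations on real numbers, with exact sampling. Constants are not optimized.

\paragraph{Gaussian Estimates.} We use the usual tail bounds for Gaussian and $\chi^2$ variables. A $d\times d$ matrix of independent $\N(0,1)$ entries has operator norm at most $2\sqrt d+t$, except with probability $e^{-t^2/2}$. If $w\sim\N(0,\sigma^2I)$ and $K=-K$, then
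\begin{equation}\label{eq:shift}
\Pr[w\in v+K]=e^{-\|v\|^2/2\sigma^2}\,\E\big[1_K(w)\cosh(\ip vw/\sigma^2)\big]\ \ge\ e^{-\|v\|^2/2\sigma^2}\Pr[w\in K].
\end{equation}

\paragraph{Differential Privacy.} Neighboring inputs differ in one entry. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in S]\le e^\epsilon\Pr[\mathcal M(P')\in S]+\delta$ for all neighbors $P,P'$ and events $S$. It is $\rho$-zCDP~\cite{BS16} if, for every $a>1$, the R\'enyi divergence of order $a$ between $\mathcal M(P)$ and $\mathcal M(P')$ is at most $a\rho$. We use the following properties from~\cite{BS16}. The parameter $\rho$ adds up under adaptive composition. Adding $\N(0,\frac{b^2}{2\rho}I)$ to a statistic of $L_2$-sensitivity $b$ is $\rho$-zCDP. Pure $\epsilon$-DP implies $\frac{\epsilon^2}2$-zCDP, and a suitable $\rho=\Theta(\epsilon^2/\ln(2/\delta))$ implies $(\epsilon,\delta)$-DP.

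\begin{fact}[Exponential mechanism~\cite{MT07}]\label{fact:em}
Given $N$ public candidates and a score of sensitivity $b$, a $\rho$-zCDP algorithm returns, with probability at least $1-\beta$, a candidate whose score is within $O(b\ln(N/\beta)/\sqrt\rho)$ of the maximum.
\end{fact}

\begin{fact}[Convex ERM, after~\cite{BST14}]\label{fact:erm}
Let $K\subseteq B(0,D)\subset\R^p$ be closed and convex, and let each $\ell(x,\cdot)$ be convex with subgradients of norm at most $G$ on $K$. A $\rho$-zCDP algorithm returns, with probability at least $1-\beta$, a point that minimizes $\sum_i\ell(x_i,\cdot)$ over $K$ up to an additive $O(GD\sqrt{(p+\ln(1/\beta))/\rho})$.
\end{fact}

To obtain this form, run $T=n^2$ steps of projected subgradient descent, adding $\xi_t\sim\N(0,\sigma^2I)$ with $\sigma^2=2G^2T/\rho$ to the subgradient $g_t$ of the sum. With step size $\eta$, iterates $v_t$ and minimizer $v^*$, the error of the average iterate is at most
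\[
\frac{2D^2}{\eta T}+\frac\eta{2T}\sum_t\|g_t+\xi_t\|^2+\frac1T\sum_t\ip{\xi_t}{v^*-v_t}.
\]
Since $\|g_t\|\le\sigma$, the $\chi^2$ and martingale tail bounds give the claim for $\eta=D/(\sigma\sqrt{T(p+\ln(1/\beta))})$.

\paragraph{The Local Model.} User $i$ holds $x_i$ and private coins. A server may query the users adaptively and repeatedly. The transcript $\pi$ contains all messages and the server's coins, and it determines the output. The protocol is $\rho$-zCDP if the map $P\mapsto\pi$ is. As in any communication protocol, the density of the transcript factorizes (see, e.g.,~\cite{DR19}):
\begin{equation}\label{eq:factor}
p(\pi\mid P)=p_0(\pi)\prod_{i=1}^np_i(\pi\mid x_i).
\end{equation}

\section{A Non-Private Sieve for the $k$-Center Problem}
\label{sec:sieve}

In this section the target radius is $1$, and $\mathcal G\subset\R^d$ is a public grid to be chosen later. A \emph{state at scale $\Delta>0$} consists of centers $\theta_1,\dots,\theta_k$ and \emph{cells} $\A=(A_1,\dots,A_k)$ with $A_j\subseteq B(\theta_j,\sqrt{1+\Delta})$. The cell $A_j$ is the region that ball $j$ may still be asked to cover, and cells may overlap. The \emph{value} of the state is
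\[
V(\A)=\max_{\theta^*\in\mathcal G^k}\Big|P\cap\bigcup_{j}\big(A_j\cap B(\theta_j^*,1)\big)\Big|.
\]
If we shrink the cells and only $h$ input points are affected, then $V$ drops by at most $h$. Our goal is to halve $\Delta$ while nearly preserving $V$.

Put $\kappa=1+1/\Delta$. For shifts $v=(v_1,\dots,v_k)\in B(0,\sqrt\Delta)^k$ of the centers, define the excess and the hinge loss
\[
e_j(x,v_j)=\frac8\Delta\big(\|x-\theta_j-v_j\|^2-1\big)-3,\qquad
\ell_\A(x,v)=\max\big(\{0\}\cup\{e_j(x,v_j):x\in A_j\}\big).
\]
The loss is convex in $v$. For $x\in A_j$ we have $\|x-\theta_j-v_j\|\le\sqrt{1+\Delta}+\sqrt\Delta$, and hence
\begin{equation}\label{eq:lip}
\ell_\A(x,v)\le32\sqrt\kappa,\qquad\text{and the subgradients of $\ell_\A(x,\cdot)$ have norm at most }32\sqrt{\kappa/\Delta}.
\end{equation}
The second bound does not grow with the number of cells containing $x$, because the loss is a maximum over cells.

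Let $\mathcal W\subset B(0,\sqrt\Delta)$ be a net of that ball with resolution $\frac1{16}\sqrt{\Delta/\kappa}$ and size at most $(48\sqrt\kappa)^d$. For $s\in[1,\infty]$ define the \emph{score at clipping level $s$},
\[
\Psi_s(\A)=V(\A)-\min_{v\in\mathcal W^k}\sum_{i=1}^n\min\{\ell_\A(x_i,v),\,s\}.
\]
It has sensitivity at most $s+1$ and is non-increasing in $s$. By~\eqref{eq:lip} it equals $\Psi_\infty$ once $s\ge32\sqrt\kappa$.

We shrink the cells using random imitations of the excess that do not depend on the data. A \emph{guess at resolution $s\geq1$} for center $j$ is the function
\[
\tilde e_j(x)=\frac8\Delta\big(\|x-\theta_j\|^2-2\ip{x-\theta_j}{w}-1\big)-3+b,
\]
where $b$ is uniform in $[0,8]$, and independently $w\sim\N(0,\sigma^2I_d)$ with $\sigma=s\Delta/\big(128\sqrt{2(1+\Delta)\ln(4n)}\big)$. The guess is \emph{accurate for $v_j$} if $|\tilde e_j(x)-e_j(x,v_j)|\le s/4$ for all $x\in P\cap A_j$. Given one guess per center, the \emph{sieve at resolution $s$} produces the cells
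\[
A_j'=\begin{cases}
\{x\in A_j:\ \tilde e_j(x)\le-1\}&\text{if }s=1,\\[2pt]
A_j\setminus X,\ \text{ where }X=\bigcup_l\{x\in A_l:\ \tilde e_l(x)>3s/4\}&\text{if }s\ge2.
\end{cases}
\]
The centers do not change. The next two lemmas show that accurate guesses cost nothing, and that they become much more likely as $s$ grows.

\begin{lemma}\label{lem:sieve}
For every state and every $s\in\{1,2,4,\dots\}$ there is $v\in\mathcal W^k$ with the following property. If each $\tilde e_j$ is accurate for $v_j$, then $\Psi_\infty(\A')\ge V(\A)$ when $s=1$, and $\Psi_\infty(\A')\ge\Psi_s(\A)$ when $s\ge2$.
\end{lemma}

\begin{lemma}\label{lem:guess}
For fixed $v_j\in B(0,\sqrt\Delta)$, a guess at resolution $s$ is accurate for $v_j$ with probability at least $p_s=2^{-7}(4n)^{-2^{14}\kappa/s^2}$.
\end{lemma}

The first lemma rests on an elementary fact about two balls. Even when the optimal center is far from the current one, a short move suffices.

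\begin{claim}\label{clm:short}
If $S\subseteq B(\theta,\sqrt{1+\Delta})\cap B(\theta^*,1)$, then $S\subseteq B(\theta+u,1)$ for some $u$ with $\|u\|\le\sqrt\Delta$.
\end{claim}
\begin{proof}
Let $D=\|\theta^*-\theta\|$. If $D^2\le\Delta$, take $u=\theta^*-\theta$. Otherwise let $\lambda=\Delta/D^2$ and $u=\lambda(\theta^*-\theta)$, so that $\|u\|=\Delta/D\le\sqrt\Delta$. For $x\in S$,
\[
\|x-\theta-u\|^2=(1-\lambda)\|x-\theta\|^2+\lambda\|x-\theta^*\|^2-\lambda(1-\lambda)D^2\le1+(1-\lambda)\Delta-(1-\lambda)\Delta=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
Suppose $s=1$. Let $\theta^*$ attain $V(\A)$, and put $S_j=P\cap A_j\cap B(\theta_j^*,1)$. Apply Claim~\ref{clm:short} to $S_j$ and round the resulting shift to $v_j\in\mathcal W$. The rounding error is at most
\[
\frac{\Delta}{16\sqrt{1+\Delta}}\le\frac{\Delta/8}{\sqrt{1+\Delta/8}+1}=\sqrt{1+\Delta/8}-1,
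\]
so $e_j(x,v_j)\le-2$ on $S_j$. An accurate guess therefore keeps all of $S_j$ in $A_j'$, and $V(\A')\geq V(\A)$. Every input point of $A_j'$ has $e_j(x,v_j)\le-3/4$, so the total loss at $v$ is zero. Hence $\Psi_\infty(\A')\ge V(\A)$.

Suppose $s\ge2$, and let $v$ attain the minimum in $\Psi_s(\A)$. An input point in $X$ has $\ell_\A(x,v)>s/2\ge1$, and its new loss is zero because it lies in no cell. An input point outside $X$ has $\ell_{\A'}(x,v)=\ell_\A(x,v)\le s$. In both cases
\[
\ell_{\A'}(x,v)+1_X(x)\le\min\{\ell_\A(x,v),s\}.
\]
Sum this over $P$ and use $V(\A')\ge V(\A)-|P\cap X|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
We use the Gaussian change of measure familiar from PAC-Bayes margin bounds~\cite{LS02}. We have
\[
e_j(x,v_j)-\tilde e_j(x)=\frac{16}\Delta\ip{x-\theta_j}{w-v_j}+\Big(\frac8\Delta\|v_j\|^2-b\Big).
\]
The second term has absolute value at most $1/8$ with probability at least $1/64$. The first has absolute value at most $s/8$ on $P\cap A_j$ exactly when $w\in v_j+K$, where
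\[
K=\{u:\ |\ip{x-\theta_j}u|\le s\Delta/128\ \text{ for all }x\in P\cap A_j\}.
\]
Since $\|x-\theta_j\|^2\le1+\Delta$, the vector $w$ violates each constraint of $K$ with probability at most $1/(2n)$. Thus $\Pr[w\in K]\ge1/2$. Now apply~\eqref{eq:shift}, noting that $\|v_j\|^2/2\sigma^2\le2^{14}\kappa\ln(4n)/s^2$.
\end{proof}

\section{A Differentially Private PTAS for the $k$-Center Problem}
\label{sec:curator}

\begin{algorithm}[ht]
\caption{Private Halving Phase}\label{alg:phase}
\textbf{Input:} the dataset $P$, a public state $(\theta,\A)$ at scale $\Delta$, and parameters $\rho_0,\beta_0$.
\begin{algorithmic}[1]
\For{$s=1,2,4,\dots$ while $s\le32\sqrt\kappa$}
\State For each $j$, draw $N_s=\lceil p_s^{-1}\ln(k/\beta_0)\rceil$ independent guesses at resolution $s$.
\State For each of the $N_s^k$ ways to take one guess per center, form the sieved cells $\A'$.
\State Replace $\A$ by one of these, chosen by Fact~\ref{fact:em} with score $\Psi_{2s}$ and budget $\rho_0$.
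\EndFor
\State Minimize $\sum_i\ell_\A(x_i,v)$ over $v\in B(0,\sqrt\Delta)^k$ by Fact~\ref{fact:erm} with budget $\rho_0$, obtaining $\hat v$.\label{line:erm}
\State For each $j$, set $\theta_j\gets\theta_j+\hat v_j$ and then $A_j\gets A_j\cap B(\theta_j,\sqrt{1+\Delta/2})$.\label{line:cut}
\State\Return the state $(\theta,\A)$ at scale $\Delta/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $k\geq1$ and $z\geq0$ there is a $\rho$-zCDP algorithm that, with probability at least $1-\beta$, returns a $(1+\gamma)$-solution with loss
\[
\tau=\tilde O\Big(\frac k{\sqrt\rho}\min\big\{\sqrt{d/\gamma},\ d\big\}\Big).
\]
Its running time is $(n\log(\Lambda/\gamma)/\beta)^{O(k\gamma^{-2}\log(1/\gamma))}\cdot\poly(d)$.
\end{theorem}

The algorithm applies Algorithm~\ref{alg:phase} repeatedly inside a binary search for the radius.

\subsection{Privacy Analysis}

\begin{lemma}\label{lem:privacy}
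Algorithm~\ref{alg:phase} is $O(\rho_0\log(2\kappa))$-zCDP on arbitrary inputs from $\R^d$.
\end{lemma}
\begin{proof}
The guesses do not depend on the data. The cells are subsets of $\R^d$ determined by the input state, the guesses and earlier private outputs. So the data is accessed only through $O(\log(2\kappa))$ calls to Facts~\ref{fact:em} and~\ref{fact:erm}. Their hypotheses hold on every input: $\Psi_{2s}$ has sensitivity at most $3s$, and~\eqref{eq:lip} holds for all $x\in\R^d$. The lemma follows by composition.
\end{proof}

\subsection{Utility Analysis}

\begin{lemma}\label{lem:phase}
With probability $1-O(\beta_0\log(2\kappa))$, Algorithm~\ref{alg:phase} decreases the value of the state by at most $O\big(k(\kappa+\sqrt{d\kappa})\ln(n/\beta_0)/\sqrt{\rho_0}\big)$.
\end{lemma}
\begin{proof}
Consider level $s$. The vector $v$ of Lemma~\ref{lem:sieve} is determined before the guesses are drawn. By Lemma~\ref{lem:guess}, except with probability $\beta_0$, every center has a guess that is accurate for $v_j$. Since $\Psi_{2s}\ge\Psi_\infty$, some candidate then has score at least $V(\A)$ if $s=1$, and at least $\Psi_s(\A)$ if $s\ge2$. Except with probability $\beta_0$, the selected score falls short of this by at most
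\[
O\Big(\frac{s\,\ln(N_s^k/\beta_0)}{\sqrt{\rho_0}}\Big)=O\Big(\frac k{\sqrt{\rho_0}}\Big(\frac{\kappa\ln(4n)}s+s\ln\frac k{\beta_0}\Big)\Big).
\]
The score selected at level $s$ is the benchmark at level $2s$, so these errors add. Their sum over the dyadic $s\le32\sqrt\kappa$ is $\tau_1=O(k\kappa\ln(n/\beta_0)/\sqrt{\rho_0})$. At the last level $\Psi_{2s}=\Psi_\infty$. If $V_0$ is the initial value, the cells that reach Line~\ref{line:erm} thus satisfy $\Psi_\infty(\A)\ge V_0-\tau_1$.

In Line~\ref{line:erm} we have $p=kd$, $D=\sqrt{k\Delta}$ and $G=32\sqrt{\kappa/\Delta}$. Except with probability $\beta_0$, the optimization error is at most $\tau_2=O(k\sqrt{d\kappa\ln(1/\beta_0)/\rho_0})$. As $\mathcal W^k$ lies in the domain,
\[
\sum_i\ell_\A(x_i,\hat v)\le V(\A)-\Psi_\infty(\A)+\tau_2.
\]
A point that Line~\ref{line:cut} removes from some cell has loss greater than $\frac8\Delta\cdot\frac\Delta2-3=1$ at $\hat v$. So the right-hand side bounds the number of such points. The final value is at least $\Psi_\infty(\A)-\tau_2\ge V_0-\tau_1-\tau_2$.
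\end{proof}

Let $\mathrm{cov}(r)$ be the largest number of input points that $k$ balls of radius $r$ can cover.

\begin{lemma}\label{lem:cover}
Given $r\ge r_{\min}$, a $\rho$-zCDP algorithm returns $k$ balls of radius $(1+O(\gamma))r$ that, with probability at least $1-\beta$, cover at least $\mathrm{cov}(r)-\tau$ points. Here $\tau$ and the running time are as in Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Each case below uses $O(\log(\Lambda/\gamma))$ phases. We divide $\rho$ and $\beta$ evenly among all the steps, which costs only logarithmic factors. Privacy then follows from Lemma~\ref{lem:privacy} and composition. Let $m=\Theta(\gamma^{-2}\ln(n/\beta))$, with a sufficiently large constant.

\emph{Case 1: $1/\gamma\le d\le m$.} Rescale so that $(1+\gamma)r=1$, and let $\mathcal G=(\gamma r/\sqrt d)\mathbb Z^d$. Start with $\theta_j=0$, $A_j=B(0,R_{\max})$ and $\Delta=R_{\max}^2$. Rounding optimal centers to $\mathcal G$ shows that $V(\A)\ge\mathrm{cov}(r)$. Run Algorithm~\ref{alg:phase} while $\Delta>\gamma$, and output the balls $B(\theta_j,1+\gamma)$. They contain the cells, so they cover at least as many points as the final value. In every phase $\kappa\le2/\gamma\le2\sqrt{d/\gamma}$, and Lemma~\ref{lem:phase} gives loss $\tilde O(k\sqrt{d/(\gamma\rho)})$.

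\emph{Case 2: $d<1/\gamma$.} Start in the same way, but run phases only while $\Delta>1$. They have $\kappa\le2$ and lose $\tilde O(k\sqrt{d/\rho})$. Then use Fact~\ref{fact:em} to choose one point from a $\gamma$-net of each $B(\theta_j,1)$, scoring a tuple by the number of points it covers at radius $1+\gamma$. By Claim~\ref{clm:short}, some tuple scores at least $V(\A)$. There are at most $(3/\gamma)^{kd}$ tuples, so this step loses $\tilde O(kd/\sqrt\rho)$.

\emph{Case 3: $d>m$.} We reduce the dimension, as in~\cite{GKM20}, only to save time. Let $\Phi:\R^d\to\R^m$ be a Johnson--Lindenstrauss map~\cite{JL84}. With probability at least $1-\beta/3$ it preserves all distances in $P\cup\{0\}$ within a factor $1\pm\gamma$. By the minimax theorem, the squared MEB radius of a finite set is the maximum of $\frac12\sum_{x,y}\lambda_x\lambda_y\|x-y\|^2$ over probability vectors $\lambda$. So $\Phi$ also preserves the MEB radius of every subset of $P$ within $1\pm\gamma$.

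Apply Case 1 to $\Phi P$, with radius $(1+\gamma)r$ and norm bound $2R_{\max}$, to get balls $B_1,\dots,B_k$. The cells $A_j=\Phi^{-1}(B_j)\cap B(0,R_{\max})$ together contain at least $\mathrm{cov}(r)-\tilde O(k\sqrt{m/(\gamma\rho)})$ input points. Each $P\cap A_j$ fits in a ball of radius $r'=(1+\gamma)^3r/(1-\gamma)$.

Rescale so that $r'=1$. Starting from these cells, $\theta_j=0$ and $\Delta=R_{\max}^2$, run phases in $\R^d$ \emph{without the for-loop} while $\Delta>\gamma$. In each phase Claim~\ref{clm:short} supplies shifts of total loss zero. So at most $\tau_2$ points leave any cell, with $\tau_2$ as in the proof of Lemma~\ref{lem:phase}. Output the balls $B(\theta_j,1+\gamma)$.

\emph{Running time.} Scores are evaluated only in dimension at most $m$. To compute $V$ it suffices to try the $n\cdot O(1/\gamma)^m$ grid points within distance $1$ of the data. So one score takes time $(n\gamma^{-m})^{O(k)}$, and there are $N_s^k$ scores per selection. All steps in dimension $d>m$ take polynomial time. This gives the stated bound.
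\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in~\cite{MS22}, we binary-search over the radii $r_i=r_{\min}(1+\gamma)^i$, up to the first one exceeding $R_{\max}$, for which $B(0,R_{\max})$ is a solution. We divide $\rho$ and $\beta$ among the $O(\log(\gamma^{-1}\log\Lambda))$ probes. A probe applies Lemma~\ref{lem:cover} and counts the covered points with the Gaussian mechanism. We may take $\tau$ large enough to bound the counting error as well. The probe accepts if the noisy count is at least $n-z-2\tau$.

If no step fails, every probed $r_i\ge r_{opt}$ is accepted, and every accepted solution misses at most $z+3\tau$ points. The search therefore ends with such a solution for some $r_i\le(1+\gamma)\max\{r_{opt},r_{\min}\}$. Dividing $\gamma$ by a constant completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

The proof uses the fingerprinting method~\cite{BUV14} in its Gaussian form~\cite{KLSU19}, applied to $k$ spherical caps.

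\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $z=0$, $\gamma\le c$, $\delta\le\epsilon/\sqrt d$, $\Lambda\ge10k$, $d\ge C\ln(2kd/\epsilon)$ and $n\ge\frac k\epsilon\min\{\sqrt{d/\gamma},d\}$. If an $(\epsilon,\delta)$-DP algorithm returns a $(1+\gamma)$-solution with loss $\tau$ with probability at least $1-c$ on every input, then
\[
\tau=\Omega\Big(\frac k\epsilon\min\Big\{\sqrt{d/\gamma},\ \frac d{\sqrt{\ln(2kd/\epsilon)}}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Take $c=10^{-4}$ and $C$ sufficiently large. Rescale so that $r_{\min}=1/2$. Put
\[
a^2=\max\{24\gamma,\ C\ln(2kd/\epsilon)/d\}\le1,\qquad t=\lfloor\sqrt d/(20a\epsilon)\rfloor\ge1.
\]
Then $kt\le n$. We assume $\tau\le ckt$ and derive a contradiction.

\emph{The input.} For $j\le k$ and $i\le t$, draw independent $\mu_j\sim\N(0,a^2I_d)$ and $\xi_{ji}\sim\N(0,I_d)$, and let $y_{ji}=\mu_j+\xi_{ji}$. Write $\bar y=y/\|y\|$. Group $j$ consists of the points $o_j+\bar y_{ji}$, where $o_j=(4j,0,\dots,0)$. The other $n-kt$ points equal $o_1$. By a union bound, with probability at least $1-c$, all $j$ and $i$ satisfy
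\[
\|\mu_j\|\ge0.9a\sqrt d,\qquad|\ip{\xi_{ji}}{\bar\mu_j}|\le0.1a\sqrt d,\qquad0.9\sqrt d\le\|y_{ji}\|\le1.6\sqrt d.
\]
In that case $\ip{\bar y_{ji}}{\bar\mu_j}\ge a/2$, so the balls of squared radius $1-a^2/4$ around $o_j+\frac a2\bar\mu_j$ cover the input. A successful output then has squared radius at most $1+3\gamma-a^2/4\le1-a^2/9$.

\emph{A good output is correlated with the $\mu_j$.} Assign an output ball to group $j$ if its center is at distance less than $2$ from $o_j$. If group $j$ has exactly one ball, with center $o_j+w$ and $w\neq0$, let $u_j=\bar w$. Otherwise let $u_j=0$.

Suppose the bounds above hold and the algorithm succeeds. A group with no ball is entirely uncovered, so there are at most $ck$ such groups. As there are only $k$ balls, at most $ck$ groups have several. Hence all but $2ckt$ of the group points lie in the unique ball of their group. For such a point, $\|\bar y_{ji}-w\|^2\le1-a^2/9$. This forces $w\ne0$ and
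\[
\ip{\bar y_{ji}}w\ge\tfrac12\big(\|w\|^2+a^2/9\big)\ge a\|w\|/3,\qquad\text{so}\qquad\ip{u_j}{y_{ji}}\ge0.3a\sqrt d.
\]
Thus, for a uniformly random pair $(j,i)$, the event $F=\{\ip{u_j}{y_{ji}}\ge0.3a\sqrt d\}$ has probability at least $1-4c$.

\emph{Privacy limits the correlation.} Fix $j,i$ and let $Z=\ip{u_j}{\xi_{ji}}$. Let $Z'=\ip{u_j'}{\xi_{ji}}$, where $u_j'$ is computed after replacing $\xi_{ji}$ in the input by an independent copy. Then $u_j'$ is independent of $\xi_{ji}$, so the positive and negative parts satisfy $\E Z'_+=\E Z'_-\le0.4$. Since $|Z|,|Z'|\le\|\xi_{ji}\|$, privacy gives
\[
\E Z_+\le e^\epsilon\,\E Z'_++\delta\sqrt d,\qquad\E Z_-\ge e^{-\epsilon}\,\E Z'_--\delta\sqrt d.
\]
Hence $\E Z_+\le3$ and $\E Z\le3\epsilon$.

Given all the $y$'s, the vector $\mu_j$ is independent of $u_j$ and has mean $\sum_iy_{ji}/(t+a^{-2})$. Equivalently, $\mu_j-a^2\sum_i\xi_{ji}$ has conditional mean zero. Therefore, for every $j$,
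\[
\E\ip{u_j}{\mu_j}=a^2\sum_i\E\ip{u_j}{\xi_{ji}}\le3a^2t\epsilon\le0.15a\sqrt d.
\]
On the other hand, for random $(j,i)$, splitting according to $F$ and applying Cauchy--Schwarz gives
\[
\E\ip{u_j}{\mu_j}\ge0.3a\sqrt d\,\Pr[F]-\E Z_+-\E\big[1_{F^c}\|\mu_j\|\big]\ge\big(0.3(1-4c)-2\sqrt c\big)a\sqrt d-3>0.2a\sqrt d,
\]
because $a\sqrt d\ge\sqrt{C\ln2}$ is large. This is a contradiction.
\end{proof}

\section{A Local-DP PTAS for the $k$-Center Problem}
\label{sec:local}

In this section $z=0$. The algorithm of~\cite{MS22} moves its center toward the mean of the uncovered points. This works because every uncovered point has a positive projection on the direction of the optimal center. With several balls, only a $1/k$ fraction of the uncovered points need have this property for a given center, and the others can cancel them in the mean. They cannot cancel them in the second moment. We therefore move along a Gaussian vector whose covariance is the second-moment matrix of the uncovered points. As in~\cite{BHI02}, we also guess which center to move. Each step succeeds with probability $\Omega(1/k)$, and we repeat the trial until all its steps succeed.

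\begin{algorithm}[ht]
\caption{One Trial of the Local Protocol}\label{alg:trial}
\textbf{Input:} active points $Q\subseteq P$, old centers $\theta^0_1,\dots,\theta^0_k$, a threshold $\tau_0$, and a radius $r$, rescaled to $1$.
\begin{algorithmic}[1]
\State Set $T\gets\lceil18000k^2/\gamma\rceil$ and $\nu\gets\gamma/(32k)$.
\State For each $j$, let $\theta_j$ be a uniformly random old center, and set $\Delta_j\gets27$.
\For{$t=1,\dots,T$}
\State Let $U=Q\setminus\bigcup_jB(\theta_j,1+\gamma)$, and obtain a noisy count $\tilde n$ of $U$.
\State \textbf{if} $\tilde n\le2\tau_0$ \textbf{then return} $\theta_1,\dots,\theta_k$.
\State Choose $j$ uniformly, and obtain a noisy copy $\tilde S$ of $S=\sum_{x\in U\cap B(\theta_j,7)}(x-\theta_j)(x-\theta_j)^\top$.
\State Form $\hat M$ from $\tilde S/(2\tilde n)$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda-\nu,0\}$.
\State Draw $g\sim\N(0,\hat M)$. Set $\theta_j\gets\theta_j+\frac{\Delta_j}{6000\sqrt k}\,g$ and then $\Delta_j\gets\Delta_j-\frac{\Delta_j^2}{36000k}$.
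\EndFor
\State\Return$\bot$
\end{algorithmic}
\end{algorithm}

To obtain $\tilde n$ or $\tilde S$, every user sends their own term of the sum, possibly zero, plus Gaussian noise. The server adds the messages and symmetrizes $\tilde S$. The $L_2$-sensitivities are at most $1$ and $98$, respectively. We call the noise \emph{small} if in every step $|\tilde n-|U||\le\tau_0$ and $\|\tilde S-S\|_{\rm op}\le4\nu\tau_0$.

\begin{theorem}\label{thm:local}
For $z=0$ there is a $\rho$-zCDP local protocol that, with probability at least $1-\beta$, returns a $(1+\gamma)$-solution with loss
\[
2^{O(k^2\log(2k)/\gamma)}\cdot\sqrt{nd/\rho}\cdot\poly\log(\Lambda/\beta).
\]
Its running time is $2^{O(k^2\log(2k)/\gamma)}(nd^2+d^3)\,\poly\log(\Lambda/\beta)$.
\end{theorem}

\begin{lemma}\label{lem:trial}
Fix small values for all the noise in a trial. If the trial returns centers, they cover all but $3\tau_0$ points of $Q$ at radius $(1+\gamma)r$. If $r\ge r_{opt}$ and $Q\subseteq\bigcup_jB(\theta_j^0,4r)$, then it returns centers with probability at least $p_*=k^{-k}(10k)^{-T}$.
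\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We maintain centers and a radius $R$ whose balls cover the active points. Initially all centers are $0$, $R=R_{\max}$ and all points are active. While $R>r_{\min}$, we run a stage of up to $N$ trials with $r=R/(1+\gamma)^2$. If they all return $\bot$, we stop. Otherwise we adopt the first centers returned, set $R\gets(1+\gamma)r$, and deactivate the points outside the new balls. At the end we output the current balls.

There are at most $J=O(\gamma^{-1}\log\Lambda)$ stages, and we take $N=\lceil p_*^{-1}\ln(2J/\beta)\rceil$. Each user sends at most $H=2JNT$ messages. With budget $\rho/H$ per message the protocol is $\rho$-zCDP, since whether a user is active depends only on that user's point and the transcript. The noise can be drawn in advance. With probability at least $1-\beta/2$ it is small in all trials, for a suitable
\[
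\tau_0=O\Big(\frac k\gamma\sqrt{nH\,(d+\ln(H/\beta))/\rho}\Big).
\]
Condition on such noise. By Lemma~\ref{lem:trial} the loss is at most $3J\tau_0$. Also, except with probability $\beta/2$, no stage with $r\ge r_{opt}$ fails. The final radius is then at most $\max\{r_{\min},(1+\gamma)^2r_{opt}\}$. Dividing $\gamma$ by $3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
The first statement follows from the stopping rule. For the second, fix unit balls $B(\theta_j^*,1)$ that cover $Q$, moving any ball that misses $Q$ to an old center. Each $\theta_j^*$ is then within distance $5$ of an old center. Put
\[
v_j=\theta_j^*-\theta_j,\qquad\phi_j=\|v_j\|^2+2\gamma.
\]
With probability at least $k^{-k}$, the invariant ``$\phi_j\le\Delta_j$ for all $j$'' holds initially. We show that each update preserves it with conditional probability at least $1/(10k)$.

An update occurs only when $\tilde n>2\tau_0$, and then $\tilde n/2\le|U|\le3\tilde n/2$. With probability at least $1/k$, the chosen ball $B(\theta_j^*,1)$ contains at least $|U|/k$ points of $U$. Each such point $x$ satisfies $\|x-\theta_j\|\le1+\sqrt{27}<7$ and
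\[
2\ip{x-\theta_j}{v_j}=\|x-\theta_j\|^2-\|x-\theta_j^*\|^2+\|v_j\|^2\ge\phi_j.
\]
So $M_0=S/(2\tilde n)$ has $v_j^\top M_0v_j\ge\phi_j^2/(16k)$ and trace at most $49$. It differs from $\tilde S/(2\tilde n)$ by at most $\nu$ in operator norm. Hence $\hat M\succeq M_0-2\nu I$, and $\operatorname{tr}\hat M\le49$ by Weyl's inequality. Since $2\gamma\le\phi_j$ and $\|v_j\|^2\le\phi_j$,
\[
v_j^\top\hat Mv_j\ge\frac{\phi_j^2}{16k}-\frac{\gamma\phi_j}{16k}\ge\frac{\phi_j^2}{32k}.
\]
Thus $\ip g{v_j}\ge\phi_j/(6\sqrt k)$ with probability at least $0.15$. By Markov's inequality, $\|g\|^2>1000$ with probability below $0.05$. So with probability at least $0.1$, the step of size $\eta=\Delta_j/(6000\sqrt k)$ changes $\phi_j$ to
\[
\phi_j-2\eta\ip g{v_j}+\eta^2\|g\|^2\le\Delta_j\Big(1-\frac\eta{3\sqrt k}\Big)+1000\eta^2=\Delta_j-\frac{\Delta_j^2}{36000k},
\]
which preserves the invariant.

Each update of center $j$ raises $1/\Delta_j$ by at least $1/(36000k)$, while the invariant keeps $1/\Delta_j\le1/(2\gamma)$. So fewer than $18000k^2/\gamma$ updates in total can preserve the invariant. A trial in which the invariant never fails must therefore return centers, and this has probability at least $p_*$.
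\end{proof}

\subsection{Application: Linear Time in the Curator Model}

A curator can keep the failed trials secret, which removes the exponential factor from the loss.

\begin{corollary}\label{cor:linear}
For $z=0$ and $\delta>0$, an $(\epsilon,\delta)$-DP algorithm in the curator model returns, with probability at least $1-\beta$, a $(1+\gamma)$-solution with loss $\frac{\sqrt d}\epsilon\poly(k,\frac1\gamma,\log\frac\Lambda{\beta\delta})$. Its expected running time is $2^{O(k^2\log(2k)/\gamma)}(nd^2+d^3)\,\poly(\log\Lambda)/\beta$.
\end{corollary}
\begin{proof}
We use the same $J$ stages, with the random stopping rule of Liu and Talwar~\cite{LT19}. After each trial that returns $\bot$, the stage gives up with probability $q=\beta p_*/(4J)$. Only the outcome of the stage is released. The curator adds noise once per sum, making a trial $(\epsilon_1,\delta_1)$-DP for $\epsilon_1=\epsilon/(2J)$ and $\delta_1=q\delta/(4J)$.

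The outcome of a stage is distributed as that of a single trial and coin toss, conditioned on the event $F$ that they end the stage. On every input $\Pr[F]\ge q$. Using primes for a neighboring input, we get $\Pr'[F]\le(e^{\epsilon_1}+\delta_1/q)\Pr[F]$. So for every set $Y$ of outcomes,
\[
\Pr[Y\mid F]\le\frac{e^{\epsilon_1}\Pr'[Y\cap F]+\delta_1}{\Pr[F]}\le e^{2\epsilon_1}{\Pr}'[Y\mid F]+\frac{4\delta_1}q.
\]
Composition over the stages gives $(\epsilon,\delta)$-DP.

Choose $\tau_0$ so that the noise in one trial is small except with probability $q\beta/(2J)$. As $T$ and $\ln(1/q)$ are polynomial in the stated parameters, a $\tau_0$ of the stated order suffices. The last trial of a stage then has small noise except with probability $\beta/(2J)$. A stage with $r\ge r_{opt}$ gives up with probability at most $q/(p_*/2)=\beta/(2J)$. The rest is as in Theorem~\ref{thm:local}, with at most $1/q$ trials per stage in expectation.
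\end{proof}

\subsection{The Exponential Dependence on $1/\gamma$ Is Necessary}

\begin{theorem}\label{thm:locallower}
There are absolute constants $c,C>0$ such that the following holds. Let $k\ge2$, $z=0$, $\Lambda\ge10k$, and suppose that $M=\min\{d,1/\gamma,\ln(n\rho)\}\ge C\ln k$. If a $\rho$-zCDP local protocol returns a $(1+\gamma)$-solution with loss $\tau$ with probability at least $2/3$ on every input, then $\tau\ge2^{cM}\sqrt{n/\rho}$.
\end{theorem}

As in Megiddo's hardness proof~\cite{Meg90}, we use antipodal pairs of points to force two balls to encode a sign vector $\omega\in\{\pm1\}^m$. Further points, indexed by $\zeta\in\{\pm1\}^m$, fall between the two balls when $\zeta$ is moderately correlated with $\omega$. We plant a solution by removing all such points for one $\omega$, and we hide the removal by matching moments. This way of hiding a direction comes from statistical-query and local-privacy lower bounds~\cite{DKS17,DF20}.

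Let $t_0=e^{-15}$, and let $m=\lfloor c_0M\rfloor$ for a sufficiently small absolute constant $c_0$. Put $\Gamma=e^{t_0^2m}$. By taking $C$ large, we may assume that $m$ exceeds any fixed constant and that $\Gamma\ge(2m+k)^2$. Expectations, norms and Fourier coefficients on the cube refer to the uniform measure.

\begin{claim}\label{clm:hide}
There is $f:\{\pm1\}^m\to[-1,1]$ such that $\E f=0$, $f=-1$ on $I=\{\zeta:\sum_l\zeta_l>t_0m\}$, and $|\hat f(S)|\le\Gamma^{-3}$ for all $S$.
\end{claim}
\begin{proof}
Let $b=\lfloor t_0^2m/5\rfloor$, and let $W$ be the span of the characters of degree at most $b$ or at least $m-b$. Each $g\in W$ is an orthogonal sum $g_1+g_2\prod_l\zeta_l$, with $g_1$ and $g_2$ of degree at most $b$. Bonami's lemma~\cite[Chapter 9]{OD14} states that $\|g_i\|_4\le3^{b/2}\|g_i\|_2$. So $\|g\|_4\le\sqrt2\cdot3^{b/2}\|g\|_2$. With H\"older's inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$, this gives $\|g\|_2\le2\cdot3^b\|g\|_1$.

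By Hoeffding's inequality $\Pr[I]\le\Gamma^{-1/2}$, and $3^b\le\Gamma^{0.22}$. Hence
\[
\E[|g|1_I]\le\sqrt{\Pr[I]}\,\|g\|_2\le\tfrac12\|g\|_1,\qquad\text{and so}\qquad|\E[g1_I]|\le\E[|g|1_{I^c}].
\]
By the Hahn--Banach theorem in $L_1(I^c)$, there is $\psi:I^c\to[-1,1]$ with $\E[g\psi1_{I^c}]=\E[g1_I]$ for all $g\in W$. Then $\psi1_{I^c}-1_I$ is orthogonal to $W$. Let $f$ be its average over all permutations of the coordinates. Both $I$ and $W$ are invariant under permutations, so $f=-1$ on $I$ and $f$ is orthogonal to $W$. In particular $\E f=0$. For $b<|S|<m-b$, symmetry and Parseval's identity give
\[
\hat f(S)^2\le\binom m{b+1}^{-1}\le\Big(\frac{b+1}m\Big)^{b+1}\le(t_0^2)^{t_0^2m/5}=\Gamma^{-6}.\qedhere
\]
\end{proof}

Fix points $y_\zeta\in\R^d$ and a number $\alpha\le1/2$. Suppose that some users hold fixed points. Each other user independently holds the origin with probability $1-\alpha$, and otherwise holds $y_\zeta$ for a random $\zeta$. Let $\Pi_0$ be the law of the transcript when $\zeta$ is uniform. Let $\Pi_\omega$ be its law when $\zeta$ has density $1+f(\zeta\circ\omega)$, where $\circ$ is the coordinatewise product.

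\begin{claim}\label{clm:kl}
For every $\rho'$-zCDP local protocol, $\E_\omega\,\mathrm{KL}(\Pi_0\|\Pi_\omega)\le2n\alpha^2\Gamma^{-6}(e^{2\rho'}-1)$.
\end{claim}
\begin{proof}
For a user $i$ with a random input, let $L_i(x)$ be $p_i(\pi\mid x)$ divided by its average over that input in the uniform experiment. By~\eqref{eq:factor}, $L_i(x)$ is the density, relative to $\Pi_0$, of the transcript when $x_i$ is fixed to $x$. Likewise $d\Pi_\omega/d\Pi_0=\prod_iZ_i$, where
\[
Z_i=1+\alpha\,\E_\zeta\big[f(\zeta\circ\omega)L_i(y_\zeta)\big].
\]
Fix $\pi$. Then $\E_\omega Z_i=1$. Also $Z_i\ge L_i(0)/2$, because $Z_i$ is the mean of $L_i\geq0$ under a distribution with mass at least $1/2$ at the origin. As a function of $\omega$, $Z_i-1$ is a convolution. Parseval's identity and $\E f=0$ therefore give
\[
\E_\omega(Z_i-1)^2\le\alpha^2\Gamma^{-6}\,\E_\zeta\big(L_i(y_\zeta)-L_i(0)\big)^2.
\]
Since $-\ln Z\le1/Z-1=(1-Z)+(Z-1)^2/Z$, it follows that
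\[
\E_\omega[-\ln Z_i]\le2\alpha^2\Gamma^{-6}\,\E_\zeta\frac{(L_i(y_\zeta)-L_i(0))^2}{L_i(0)}.
\]
Under $\pi\sim\Pi_0$, the mean of the fraction is the $\chi^2$-divergence between the transcripts with $x_i=y_\zeta$ and with $x_i=0$. When the other inputs are fixed, privacy at order $2$ bounds this divergence by $e^{2\rho'}-1$. Joint convexity extends the bound to random inputs. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locallower}]
Rescale so that $r_{\min}=1/2$, and let $\mathbf e_0,\dots,\mathbf e_{m+1}$ be orthonormal. Below, $o(1)$ refers to $m\to\infty$.

\emph{Anchors.} Put $\lambda=1/(2\sqrt m)$, $h=(1-\lambda)/m$ and $a=\sqrt{(1-2h)/(1-2\lambda)}\ge1$. The \emph{near anchors} are $\pm a\mathbf e_0,\pm\mathbf e_1,\dots,\pm\mathbf e_m$. The \emph{far anchors} are $4j\mathbf e_0$ for $1\le j\le k-2$. For $\omega\in\{\pm1\}^m$, the point
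\[
\theta_\omega=\lambda a\mathbf e_0+h\sum_{l=1}^m\omega_l\mathbf e_l
\]
is a convex combination of the anchors $a\mathbf e_0,\omega_1\mathbf e_1,\dots,\omega_m\mathbf e_m$. It is at the same distance $r$ from each of them, where
\[
r^2=1-2h+\|\theta_\omega\|^2=1-\frac{3/4+o(1)}m.
\]
Since $\gamma\le c_0/m$, we have $(1+\gamma)r<1$. For any $\theta$, the correspondingly weighted average of the squared distances from $\theta$ to these anchors is $r^2+\|\theta-\theta_\omega\|^2$. So a ball of radius $(1+\gamma)r$ that contains them has its center within $\sqrt{3\gamma}$ of $\theta_\omega$. It is therefore contained in $B(\theta_\omega,r+3\sqrt\gamma)$.

\emph{Test points.} Put $q=h\sqrt m/2=(1+o(1))\lambda$ and
\[
y_\zeta=\frac{2t_0q}{\lambda a}\,\mathbf e_0-\frac1{2\sqrt m}\sum_{l=1}^m\zeta_l\mathbf e_l+y'\,\mathbf e_{m+1}.
\]
Here $y'$ is chosen so that $\|y_\zeta\|^2=1-2h+2qt_0$, which is possible because the first two terms have squared norm $4t_0^2+1/4+o(1)$. With $t=\ip\zeta\omega/m$ we have $\ip{y_\zeta}{\theta_\omega}=q(2t_0-t)$, and hence
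\begin{equation}\label{eq:slab}
\min_\pm\|y_\zeta\pm\theta_\omega\|^2=r^2+2q\big(t_0-|t-2t_0|\big).
\end{equation}
Say that $\zeta$ \emph{blocks} $\omega$ if $|t-2t_0|\le t_0/2$. In that case~\eqref{eq:slab} is at least $r^2+qt_0$, which exceeds $(r+3\sqrt\gamma)^2$ when $c_0$ is small enough. By Stirling's formula, a uniform $\zeta$ blocks a given $\omega$ with probability $\exp(-(\frac98t_0^2+O(t_0^4)+o(1))m)\ge\Gamma^{-2}$.

\emph{The inputs.} Spread $\lfloor n/2\rfloor$ users evenly over the $2m+k$ anchors. Give the other users the random inputs of Claim~\ref{clm:kl}, with
\[
\alpha=\frac{\Gamma^3}{20\sqrt{n\rho}},\qquad\text{and put}\qquad L=\frac{\alpha n}{8\Gamma^2}=\frac\Gamma{160}\sqrt{n/\rho}.
\]
We have $\alpha\le1/2$ because $m\le\ln(n\rho)$. So $L\le n/(16\Gamma^2)$, and every anchor is held by at least $3L$ users.

In experiment $\omega$, every test point has $t\le t_0$, because $1+f$ vanishes on $I$. By~\eqref{eq:slab}, the balls $B(\pm\theta_\omega,r)$ cover the test points. They also cover the origin and the near anchors. With one more ball for each far anchor, we get $r_{opt}\le r$.

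In the uniform experiment, each $\omega$ is blocked by at least $4L$ users in expectation. By the Chernoff bound and a union bound, with probability at least $0.99$ every $\omega$ is blocked by at least $3L$ users. We claim that in this event any $k$ balls of radius at most $(1+\gamma)r$ miss at least $3L$ points. This is clear if they miss an anchor. Otherwise the far anchors occupy $k-2$ balls that contain no other input points. No ball contains an antipodal pair of near anchors. So, for some $\omega$, one of the two remaining balls contains $a\mathbf e_0,\omega_1\mathbf e_1,\dots,\omega_m\mathbf e_m$, and the other contains their negatives. These balls lie inside $B(\pm\theta_\omega,r+3\sqrt\gamma)$, so they miss every user who blocks $\omega$.

\emph{The test.} Suppose a protocol has loss $\tau\le L$. After running it, count the uncovered points with the local Gaussian mechanism at budget $\rho$. The error has standard deviation $\sqrt{n/(2\rho)}$, so it is less than $L$ with probability at least $0.99$. Accept if the output radius is at most $(1+\gamma)r$ and the noisy count is at most $2L$.

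The combined protocol is $2\rho$-zCDP. It accepts with probability at least $2/3-0.01$ in every experiment $\omega$, and at most $0.02$ in the uniform experiment. By Pinsker's inequality, $\mathrm{KL}(\Pi_0\|\Pi_\omega)>1/2$ for every $\omega$. But $e^{4\rho}-1\le54\rho$, so Claim~\ref{clm:kl} bounds the average of these divergences by $108/400<1/2$. Hence $\tau>L\ge2^{cM}\sqrt{n/\rho}$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

The two models treat additional balls very differently. With a curator, the loss grows linearly in $k$ and remains polynomial in $1/\gamma$. In the local model, the second ball changes the dependence on $1/\gamma$ from polynomial to exponential.

Several questions remain. The running time in Theorem~\ref{thm:main} is a polynomial of high degree, whereas Corollary~\ref{cor:linear} is linear in $n$ but has a worse dependence on $k$ and $\gamma$ in its loss. We do not know whether one algorithm can have both advantages when $z=0$. Our bounds also carry powers of $\log\Lambda$, which the stability-based methods of~\cite{NSV16} might reduce under approximate DP. In the local model, our bounds determine the order of the exponent in $1/\gamma$ for fixed $k$, but not the dependence on $k$. It would be interesting to know whether the loss can be $\sqrt n$ times a polynomial in $k$, $d$ and $\log(n\Lambda)$ for every fixed $\gamma$.

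\begin{thebibliography}{99}
\bibitem{BHI02} M.~B\u{a}doiu, S.~Har-Peled and P.~Indyk. Approximate clustering via core-sets. In \emph{STOC}, 2002.
\bibitem{BST14} R.~Bassily, A.~Smith and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{BUV14} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CGKM21} A.~Chang, B.~Ghazi, R.~Kumar and P.~Manurangsi. Locally private $k$-means in one round. In \emph{ICML}, 2021.
\bibitem{CZ26} D.~Chu and R.~Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177, 2026.
\bibitem{DF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}, 2020.
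\bibitem{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{DR19} J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{ENNV26} A.~Ene, H.~L.~Nguyen, T.~D.~Nguyen and A.~Vladu. An improved rescaled Perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.
\bibitem{FG88} T.~Feder and D.~Greene. Optimal algorithms for approximate clustering. In \emph{STOC}, 1988.
\bibitem{FKT20} V.~Feldman, T.~Koren and K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. In \emph{STOC}, 2020.
\bibitem{GKM20} B.~Ghazi, R.~Kumar and P.~Manurangsi. Differentially private clustering: tight approximation ratios. In \emph{NeurIPS}, 2020.
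\bibitem{JL84} W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.
\bibitem{KLSU19} G.~Kamath, J.~Li, V.~Singhal and J.~Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.
\bibitem{LS02} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.
\bibitem{LNV23} G.~Z.~Li, D.~Nguyen and A.~Vullikanti. Differentially private partial set cover with applications to facility location. In \emph{IJCAI}, 2023.
\bibitem{LT19} J.~Liu and K.~Talwar. Private selection from private candidates. In \emph{STOC}, 2019.
\bibitem{MS22} B.~Mahpud and O.~Sheffet. A differentially private linear-time fPTAS for the minimum enclosing ball problem. In \emph{NeurIPS}, 2022. arXiv:2206.03319.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
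\bibitem{Meg90} N.~Megiddo. On the complexity of some geometric problems in unbounded dimension. \emph{Journal of Symbolic Computation}, 10, 1990.
\bibitem{NUZ20} H.~L.~Nguyen, J.~Ullman and L.~Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. In \emph{ALT}, 2020.
\bibitem{NS18} K.~Nissim and U.~Stemmer. Clustering algorithms for the centralized and local models. In \emph{ALT}, 2018.
\bibitem{NSV16} K.~Nissim, U.~Stemmer and S.~Vadhan. Locating a small cluster privately. In \emph{PODS}, 2016.
\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PTU24} N.~Peter, E.~Tsfadia and J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In \emph{COLT}, 2024.
\end{thebibliography}

\end{document}
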